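# Limits of Additional Queries in Forecast Aggregation with Substitutable Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combining the predictions of experts or models that hold different information is a basic task in machine learning (ML). Forecasts alone do not reveal which information the experts share. Recent work removes this obstacle by asking additional queries, such as one expert's prediction of another's forecast, provided that the signals consist of independent pieces. It leaves open what such queries achieve when the signals are only assumed to be informational substitutes. We answer this question. For any number $n$ of experts whose signals are projective substitutes, no protocol that elicits beliefs has a better worst-case approximation ratio than a fixed extremised average of the initial forecasts, whatever the number and depth of its queries. We then let coalitions of up to $d$ experts pool their signals before answering. The optimal ratio is $(4-o(1))d/n$ when $d=o(n)$, and the optimal relative error is $\Theta(1-d/n)$ for every $d$. For linear ensembles, the impossibility results persist when all features are jointly Gaussian.

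**Impact Statement.** Multi-party ML systems often exchange predictions because they cannot pool their data. Our results show that diminishing returns across data sources, even in a strong form, do not guarantee that this exchange can replace pooling. In the worst case, accuracy is governed by how many sources one model can access, and further interaction changes it by at most a constant factor.

## I. Introduction

Many learning systems predict one quantity from several sources of information. Examples include panels of forecasters, ensembles trained on different features, and institutions that hold different records about the same individuals. A central question is *how much of the value of the pooled information can be recovered without pooling it?* Robust aggregation [1] studies this question in the worst case over the joint distribution of the sources.

Some assumption is needed, since two individually useless bits can determine the outcome through their XOR. A natural one is that the signals are *substitutes*, meaning that their value has diminishing returns [2]. Neyman and Roughgarden [3] showed that under *weak* substitutes, the best approximation ratio obtainable from $n$ forecasts is $1/n$. Under the stronger *projective* substitutes condition, they obtained about $2.598/n$ by moving the average forecast away from the prior, an operation called extremising.

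Frongillo, Monroe, Neyman and Waggoner [4] proposed to overcome these small ratios with additional queries. In a model of independent but overlapping signals, they recover the optimal forecast exactly with at most $n$ queries. They also obtain vanishing error from queries that involve only $\omega(\sqrt n)$ experts and levels of reasoning. They identify going beyond this model as perhaps the most pressing open direction, and propose informational substitutes as a setting for it.

We settle this question for both weak and projective substitutes. Our protocols may ask any number of adaptive, nonlinear and higher-order questions about beliefs. They may also address coalitions of up to $d$ experts who pool their signals, so that queries to individual experts are the case $d=1$. Let $\mathcal R(n,d)$ be the optimal worst-case ratio under projective substitutes. We prove the following for all $1\le d<n$.

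1. $\mathcal R(n,1)$ is attained exactly by an extremised average of the initial forecasts.
2. With $x=n/d$,
$$\frac{4}{x+\ln x+6}\le \mathcal R(n,d)\le\frac{4}{x+2+1/x}.$$
3. For an absolute constant $c_0>0$,
$$c_0\left(1-\frac dn\right)\le 1-\mathcal R(n,d)\le 1-\frac dn .$$

Under weak substitutes the optimal ratio is exactly $d/n$. Thus, under either condition, consulting one random coalition is optimal up to a constant factor, both in the value gained and in the error that remains.

Section II gives the background. Section III defines the protocols and reduces impossibility results to the geometry of nested subspaces. Section IV treats $d=1$, and Section V treats general $d$. Section VI applies the results to linear ensembles on Gaussian features.

## II. Background

**Information Structures.** An information structure consists of a square-integrable outcome $Y$ and signals $\sigma_i$, one for each expert $i\in N=\{1,\dots,n\}$. All random variables take values in standard Borel spaces. The prior mean is known to the aggregator, and we normalise it to $\mathbb EY=0$. A *coalition* $A\subseteq N$ observes $\sigma_A=(\sigma_i)_{i\in A}$. Its *forecast* and *value* are
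$$Y_A=\mathbb E[Y\mid\sigma_A],\qquad v(A)=\|Y_A\|^2,$$
where $\|\cdot\|$ is the $L^2$ norm. We assume $v(N)>0$. The *approximation ratio* of an aggregate $\hat Y$ is
$$1-\|\hat Y-Y_N\|^2/v(N).$$
This is its improvement in squared loss over the prior, relative to that of $Y_N$.

**Informational Substitutes.** The signals are *weak substitutes* if $v$ is submodular [2]. Define the *prediction gap*
$$D(A,B)=\|Y_B-\mathbb E[Y_B\mid\sigma_A]\|^2.$$
The signals are *projective substitutes* [3] if $D(A,B)\ge D(A\cup\{i\},B\cup\{i\})$ for all $A,B,i$. Enlarging $A$ can only reduce $D(A,B)$, so this is equivalent to
$$D(A,B)\ge D(A,B\cup\{i\})\qquad\text{for all }A,B\text{ and }i\in A\setminus B.\tag{1}$$
Iterating (1) gives
$$D(A,B)\ge D(A,A\cup B)=v(A\cup B)-v(A).\tag{2}$$
Projective substitutes are weak substitutes. Indeed, for $C\subseteq A$ and $j\notin A$,
$$v(C\cup\{j\})-v(C)\ge D(A,C\cup\{j\})\ge v(A\cup\{j\})-v(A).$$

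**Average Marginal Contributions.** Let $z_i(c)$ be the average of $v(A\cup\{i\})-v(A)$ over the size-$c$ coalitions $A\subseteq N\setminus\{i\}$. If $v$ is submodular, then $z_i(c)\ge z_i(c+1)$; see Han et al. [5]. Put $z(c)=\frac1n\sum_i z_i(c)$. The mean value of a size-$d$ coalition is $\bar v(d)=\sum_{c<d}z(c)$. Hence weak substitutes imply
$$\bar v(d)\ge\frac dn\,v(N).\tag{3}$$

## III. Belief Protocols and Subspace Systems

We first define the queries available to the aggregator and illustrate how they can fail. We then give the reduction behind all of our impossibility results.

### A. Belief Protocols

**Definition III-A.1 (Belief Protocol of Width $d$).** The initial transcript $T_0$ is an independent random seed. Each round $r=1,2,\dots$ has three steps.

1. The aggregator chooses a message $M_r$, which is a measurable function of $T_{r-1}$.
2. Each coalition $S$ with $|S|\le d$ forms its *belief*, the conditional law of $(Y,T_{r-1})$ given $(\sigma_S,M_r)$.
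3. The aggregator forms $T_r$ by appending to $T_{r-1}$ any measurable function of $T_{r-1}$ and these beliefs.

The output $\hat Y$ is a measurable function of the whole transcript, which may be infinite.

Width one already includes forecasts, quantiles, iterated expectations of any depth, and conversations in which experts update on each other's reports. More generally, it includes any report elicited by scoring it against the outcome and earlier reports, since such a report is a function of the belief. The restriction is that experts report beliefs and do not transmit their raw signals.

**Definition III-A.2 (Optimal Ratio).** $\mathcal R(n,d)$ is the supremum, over belief protocols of width $d$, of the infimum of the approximation ratio over all $n$-expert structures with projective substitutes.

Each impossibility result below exhibits a single structure on which every protocol fails. It therefore holds even if the aggregator knows the structure.

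### B. Motivating Example: A Shared Component

**Example 1.** Let $U,e_1,\dots,e_n$ be independent standard normal variables, and let $Y=U+\sum_i e_i$.

Suppose first that expert $i$ sees $(U,e_i)$. Then $Y_i=U+e_i$, so summing the forecasts counts $U$ a total of $n$ times. One more query corrects this. Expert 1's prediction of $Y_2$ is $U$, and $Y=\sum_iY_i-(n-1)U$.

Now suppose that expert $i$ sees only $U+e_i$ and a secret share of $U$. Any two experts can reconstruct $U$, while one share reveals nothing. Every coalition has the same forecast as before. However, expert 1's prediction of $Y_2$ is now $Y_1/2$, which tells the aggregator nothing new. Section V-B shows that these signals are still projective substitutes.

### C. Subspace Systems

**Definition III-C.1 (Subspace System).** A *system* consists of closed subspaces $(H_A)_{A\subseteq N}$ of a real Hilbert space and a nonzero vector $Y\in H_N$, such that $H_\emptyset=\{0\}$ and $H_A\subseteq H_B$ whenever $A\subseteq B$. With $\Pi_A$ the orthogonal projection onto $H_A$, put
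$$Y_A=\Pi_AY,\qquad v(A)=\|Y_A\|^2,\qquad D(A,B)=\operatorname{dist}^2(Y_B,H_A).$$
The system is *projective* if it satisfies (1). Let $H_{\le d}$ be the closed span of all $H_S$ with $|S|\le d$. The *visible fraction* of the system is
$$\operatorname{vis}_d=1-\operatorname{dist}^2(Y,H_{\le d})/\|Y\|^2.$$

Every information structure gives a system, with target $Y_N$ and with $H_A$ the space of mean-zero square-integrable functions of $\sigma_A$.

Systems can be combined by *weighted direct sums*. We take orthogonal sums of the subspaces and the target $\bigoplus_j\sqrt{w_j}\,Y^{(j)}$. Values, gaps and inner products of forecasts then add with weights $w_j$. The same holds for direct integrals, provided that the target has finite norm.

The next lemma turns any system back into an information structure. It uses additive secret sharing, separately for each coalition [6].

**Lemma III-C.1 (Realisation).** *For every system there is an information structure with the same $v$ and $D$, on which every belief protocol of width $d$ has ratio at most $\operatorname{vis}_d$.*

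*Proof.* First replace $H_A$ by $\operatorname{span}\{\Pi_SY_B:S\subseteq A,\ B\subseteq N\}$. These spaces are nested, lie inside the original ones, and contain every $\Pi_AY_B$. Forecasts and gaps are therefore unchanged, and $\operatorname{vis}_d$ does not increase. So we may assume that the ambient space is $\mathbb R^m$.

Let $G$ be standard normal in $\mathbb R^m$, and let the outcome be $\langle Y,G\rangle$. Fix a Borel injection $\iota:\mathbb R^m\to(\mathbb R/\mathbb Z)^m$. Given $G$, independently for each nonempty $C\subseteq N$, draw shares $(s_{C,i})_{i\in C}$ uniformly from this torus subject to
$$\sum_{i\in C}s_{C,i}=\iota(\Pi_CG).$$
Expert $i$ receives $\sigma_i=(s_{C,i})_{C\ni i}$.

Fix a coalition $S$. If $C\not\subseteq S$, the shares of $C$ held by $S$ are independent and uniform given $G$. If $C\subseteq S$, they are equivalent to $\Pi_CG$ together with $|C|-1$ such uniform shares. By nestedness, $\sigma_S$ is equivalent to $\Pi_SG$ together with noise independent of $(G,T_0)$. In particular,
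$$\mathbb E[\langle h,G\rangle\mid\sigma_S]=\langle\Pi_Sh,G\rangle\qquad\text{for all }h\in\mathbb R^m,$$
so $v$ and $D$ are as claimed.

Let $W$ be the projection of $G$ onto $H_{\le d}$. We show by induction that $T_r$ is almost surely a function of $(W,T_0)$. If this holds for $T_{r-1}$, then the outcome, $T_{r-1}$ and $M_r$ are all functions of $(G,T_0)$. The noise in $\sigma_S$ can therefore be dropped from the conditioning, and the belief of $S$ is a function of $(\Pi_SG,M_r)$. For $|S|\le d$, this pair is a function of $(W,T_0)$, which completes the induction.

The output is thus a function of $(W,T_0)$. Its mean squared error is at least the conditional variance of $\langle Y,G\rangle$ given $W$, which is $\operatorname{dist}^2(Y,H_{\le d})$. ∎

Applied to the threshold construction of [3], the lemma determines the answer for weak substitutes.

**Corollary III-C.1 (Weak Substitutes).** *Under weak substitutes, the optimal worst-case ratio at width $d$ is $d/n$. In particular, $\mathcal R(n,d)\ge d/n$.*

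*Proof.* Let $\hat Y$ be the average of $Y_S$ over $|S|=d$. By convexity and (3),
$$\|\hat Y-Y_N\|^2\le v(N)-\bar v(d)\le(1-d/n)\,v(N).$$
Conversely, take orthonormal $e_1,\dots,e_n$, the target $Y=\sum_je_j$, and $H_A=\operatorname{span}\{e_1,\dots,e_{|A|}\}$. Then $v(A)=|A|$ is submodular and $\operatorname{vis}_d=d/n$. ∎

This system is not projective, and the projective condition was introduced in order to exclude it. The rest of the paper constructs hard systems that satisfy all of the inequalities (1).

## IV. Optimal Aggregation with Width $d=1$

Let $\bar Y=\frac1n\sum_iY_i$. The following theorem shows that additional queries to individual experts give no worst-case improvement at all.

**Theorem IV.1.** *For every $n$ there is a constant $\gamma_n$ such that $\hat Y=\gamma_n\bar Y$ has ratio at least $\mathcal R(n,1)$ on every structure with projective substitutes.*

*Proof.* To each projective system with $\|Y\|=1$, associate the pair
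$$\alpha=\langle Y,\bar Y\rangle=\bar v(1),\qquad\beta=\|\bar Y\|^2.$$
The set $\Omega$ of these pairs is convex, by weighted direct sums. We have $\alpha\ge1/n$ by (3) and $\alpha^2\le\beta$ by Cauchy–Schwarz. Hence $0<\alpha/\beta\le n$.

The ratio of $\gamma\bar Y$ is $2\gamma\alpha-\gamma^2\beta$. It is continuous, concave in $\gamma$, and affine in $(\alpha,\beta)$. As $[0,n]$ is compact and convex, Sion's minimax theorem [7] gives
$$L:=\max_{\gamma\in[0,n]}\ \inf_{(\alpha,\beta)\in\Omega}(2\gamma\alpha-\gamma^2\beta)=\inf_{(\alpha,\beta)\in\Omega}\frac{\alpha^2}{\beta}.$$
Let $\gamma_n$ attain the maximum. It remains to prove $\mathcal R(n,1)\le\alpha^2/\beta$ for each pair in $\Omega$.

Take a system with the given pair and form the direct sum of its $n!$ relabellings, each with weight $1/n!$. The result is projective, and it satisfies $\langle Y,Y_i\rangle=\alpha$ and $\langle\bar Y,Y_i\rangle=\beta$ for every $i$. The projection of $Y$ onto $\operatorname{span}\{Y_1,\dots,Y_n\}$ is therefore $(\alpha/\beta)\bar Y$, with squared norm $\alpha^2/\beta$.

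Now shrink each $H_{\{i\}}$ to $\operatorname{span}\{Y_i\}$, and keep all other subspaces. Nestedness and all forecasts are preserved. The inequalities (1) with $|A|\ge2$ are unchanged. For $A=\{i\}$, the left side $D(\{i\},B)$ can only increase, while the right side still equals $v(B\cup\{i\})-v(\{i\})$.

The new system is thus projective and has $\operatorname{vis}_1=\alpha^2/\beta$. Lemma III-C.1 gives $\mathcal R(n,1)\le\alpha^2/\beta$, and hence $\mathcal R(n,1)\le L$. ∎

Intuitively, the projective condition allows everything that an expert knows beyond their forecast to be locked away until a second expert joins them. This raises the question of whether pooling a few signals restores the power of queries. We turn to it next.

## V. Optimal Aggregation with Width $d\ge1$

The shrinking argument does not extend directly. When $|A|\ge2$, reducing $H_A$ can change both sides of (1). We instead proceed in three steps:

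- *V-A.* Obtain a one-round guarantee by bounding average marginal contributions.
- *V-B.* Match its leading constant when $d=o(n)$.
- *V-C.* Determine the order of the error, including when $d$ is close to $n$.

Throughout, $1\le d<n$ and $x=n/d$.

### A. A One-Round Guarantee

As in [3], we relate the value of the pooled signals to the disagreement among forecasts. Here we bound the marginal contribution at each coalition size separately.

**Lemma V-A.1.** *$\mathcal R(n,d)\ge4/(x+\ln x+6)$. This ratio is guaranteed by extremising the average forecast of $\lceil x\rceil$ fixed disjoint coalitions.*

*Proof.* Partition $N$ into $k=\lceil x\rceil\ge2$ blocks of size at most $d$, with forecasts $F_1,\dots,F_k$. Let $\alpha$ be the mean of $\|F_j\|^2$, and let $s$ be the mean of $\frac12\|F_j-F_l\|^2$ over $j\ne l$. Under a uniformly random ordering of the blocks, the expected Gram matrix has diagonal entries $\alpha$ and off-diagonal entries $\alpha-s$.

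Regard the blocks as players, with average marginal contributions $z(c)$. Then $z(0)=\alpha$. For $c\ge1$, the first $c$ blocks can predict the next forecast by the mean of their own. By (2), with expectation over the ordering,
$$z(c)\le\mathbb E\Big\|F_{c+1}-\frac1c\sum_{j\le c}F_j\Big\|^2=s\Big(1+\frac1c\Big).$$
Put $h=\sum_{c=1}^{k-1}1/c$, $K=k+kh/(k-1)$ and $s'=s(k-1)/k$. Summing over $c$ gives
$$v(N)\le\alpha+s(k-1+h)=\alpha+Ks'.$$

The average $\bar F$ satisfies $\langle Y_N,\bar F\rangle=\alpha$ and $\|\bar F\|^2=\alpha-s'$. For $\gamma=2K/(K+1)$,
$$v(N)-\|Y_N-\gamma\bar F\|^2=(2\gamma-\gamma^2)\alpha+\gamma^2s'=\frac{4K}{(K+1)^2}(\alpha+Ks').$$
The ratio is therefore at least $4/(K+2+1/K)$. Finally, $4\le K\le k+\ln k+2$ and $k\le x+1\le2x$, so $K+2+1/K\le x+\ln x+6$. ∎

### B. Small Coalitions

We now generalise Example 1. The shared component becomes available only above size $d$, and its weight in the outcome is chosen so that unlocking it causes no jump in value.

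**Theorem V-B.1.** *We have*
$$\mathcal R(n,d)\le\frac{4dn}{(n+d)^2}=\frac4{x+2+1/x}.$$
*Together with Lemma V-A.1, this gives $\mathcal R(n,d)=(4-o(1))d/n$ as $n/d\to\infty$.*

*Proof.* Take orthogonal vectors $U,e_1,\dots,e_n$ with $\|U\|^2=1/d$ and $\|e_i\|=1$. Put $X_i=e_i+U$ and $Y=dU+\sum_ie_i$, and define
$$H_A=\begin{cases}\operatorname{span}\{X_i:i\in A\},&|A|\le d,\\ \operatorname{span}(\{U\}\cup\{e_i:i\in A\}),&|A|>d.\end{cases}$$
Since $\langle Y,X_i\rangle=2$ and $\langle X_i,X_j\rangle=\mathbf 1_{i=j}+1/d$, the projection of $Y$ onto $\operatorname{span}\{X_i:i\in B\}$ is
$$\frac{2d}{d+|B|}\sum_{i\in B}X_i.\tag{4}$$
This is $Y_B$ when $|B|\le d$. When $|B|\ge d$, we have $Y_B=dU+\sum_{i\in B}e_i$. The two expressions agree at $|B|=d$.

Fix $A$, and put $b=|B\setminus A|$, $c=|B\cap A|$ and $u_A=\operatorname{dist}^2(U,H_A)$. The space $H_A$ contains $X_i$ for $i\in A$. The vectors $e_j$ with $j\notin A$ are orthogonal to both $H_A$ and $U$. Hence
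$$D(A,B)=\begin{cases}\left(\dfrac{2d}{d+b+c}\right)^2(b+b^2u_A),&b+c\le d,\\[2mm] b+(d-c)^2u_A,&b+c\ge d.\end{cases}\tag{5}$$
Condition (1) asks that this be nonincreasing in $c$ for $c\le|A|$. This is clear for the first expression. For the second, either $|A|>d$ and $u_A=0$, or $c\le|A|\le d$. Every step from $c$ to $c+1$ lies within one of the two ranges, so the system is projective.

Finally, $H_{\le d}=\operatorname{span}\{X_1,\dots,X_n\}$. By (4), the projection of $Y$ onto it has squared norm $4dn/(n+d)$, while $\|Y\|^2=n+d$. Lemma III-C.1 completes the proof. ∎

### C. Large Coalitions

Theorem V-B.1 bounds the relative error from below by $\big((n-d)/(n+d)\big)^2$. This leaves room for a quadratic improvement over a random coalition when $d$ is close to $n$. For example, the $n$ leave-one-out forecasts might combine to give error $O(1/n^2)$. The next theorem rules this out.

**Theorem V-C.1.** *There is an absolute constant $c_0>0$ such that, for all $1\le d<n$,*
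$$c_0(1-d/n)\le1-\mathcal R(n,d)\le1-d/n.$$

The proof combines two systems. The first hides a large part of the target but violates (1). The second satisfies (1) with enough slack to absorb the violation.

Put $\kappa=n-d$. For coalitions $A$ and $B$, write
$$P=N\setminus A,\quad Q=N\setminus B,\quad m=|P\cap Q|,\quad b=|B\setminus A|,\quad\ell=|A\setminus B|,$$
and let $p=|P|=m+b$ and $q=|Q|=m+\ell$. In both systems the gap depends only on $(m,b,\ell)$. We fix $m$ and $b$, and write the gap as $D(\ell)$. Adding an element of $A\setminus B$ to $B$ reduces $\ell$ by one, so (1) says exactly that $D(\ell)$ is nondecreasing. Define
$$\chi(\ell)=\mathbf 1_{m+\ell<\kappa}\,\frac{\min(b,\kappa)}{\kappa}.$$

**Lemma V-C.1 (Hidden Component).** *There is a system with $\|Y\|^2=n+\kappa$ and $\operatorname{dist}^2(Y,H_{\le d})=\kappa$, whose gaps satisfy $D(\ell+1)-D(\ell)\ge-8\chi(\ell)$.*

*Proof.* See Appendix A. ∎

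**Lemma V-C.2 (Slack).** *There is an absolute constant $C_0$ such that, for all $n$ and $\kappa$, some system has $\|Y\|^2\le C_0n$ and gaps satisfying $D(\ell+1)-D(\ell)\ge\chi(\ell)$.*

*Proof.* See Appendix B. ∎

*Proof of Theorem V-C.1.* The upper bound is Corollary III-C.1. For the lower bound, take the direct sum of the two systems with weights $1$ and $8$. Its gaps are nondecreasing in $\ell$, so it is projective. Its target has squared norm at most $(2+8C_0)n$, and squared distance at least $\kappa$ from $H_{\le d}$. Lemma III-C.1 gives the claim with $c_0=1/(2+8C_0)$. ∎

The difficulty lies in Lemma V-C.2, which needs slack concentrated on the last $\kappa$ coalition sizes at a total cost of only $O(n)$. Our building block creates slack at one scale but can violate (1) at larger scales. We mix blocks over all larger scales, with weights that decay slowly enough to repair these violations and fast enough to keep the cost linear.

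## VI. Case Study: Linear Ensembles on Gaussian Features

Consider a regression problem in which each of $n$ parties holds a block of features, and the features and label are jointly Gaussian. A *linear protocol of width $d$* outputs a fixed finite linear combination of terms
$$\Pi_{S_1}\Pi_{S_2}\cdots\Pi_{S_r}Y,\qquad r\ge1,\quad|S_j|\le d,$$
where $\Pi_S$ is population least-squares regression on the features of $S$. Examples include random-subspace averaging, backfitting, and residual boosting with a fixed schedule and fixed step sizes. For these methods, our impossibility results do not require exact secret sharing.

**Theorem VI.1.** *Over jointly Gaussian structures with projective substitutes, every linear protocol of width $d$ has worst-case ratio at most*
$$\min\left\{\frac{4dn}{(n+d)^2},\ 1-c_0\Big(1-\frac dn\Big)\right\}.$$
*For $d=1$, its worst-case ratio is also at most $\mathcal R(n,1)$.*

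*Proof.* By the proofs of Theorems IV.1, V-B.1 and V-C.1, it suffices to bound the worst-case ratio by $\operatorname{vis}_d$ of any projective system. As in Lemma III-C.1, we may take this system to be finite-dimensional.

For each nonempty $C\subseteq N$ and each $h$ in a basis of $H_C$, introduce vectors $(\eta_{C,h,i})_{i\in C}$ whose only linear relation is that they sum to zero. Place each such family in new orthogonal dimensions. Give expert $i$ all the vectors $\eta_{C,h,i}+\epsilon h$, and let $H_A^\epsilon$ be the span of the vectors held by $A$.

If $C\subseteq A$, then $H_A^\epsilon$ contains $h$ and each $\eta_{C,h,i}$. If $C\not\subseteq A$, the vectors $\eta_{C,h,i}$ with $i\in A\cap C$ are linearly independent. Consequently, $H_A^\epsilon$ has a basis that converges, as $\epsilon\to0$, to a basis of
$$H_A\oplus\operatorname{span}\{\eta_{C,h,i}:i\in A\}.$$
The projections converge, and their limits agree with $\Pi_A$ on the original space. All gaps and the protocol's output therefore converge to those of the original system.

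To restore (1) exactly, add with weight $w>0$ the system of Theorem V-B.1 with its parameter $d$ set to $n$. By the first case of (5), it satisfies (1) strictly whenever $B\not\subseteq A$. When $B\subseteq A$, both sides of (1) vanish in every system. Thus the direct sum is projective for all sufficiently small $\epsilon$.

In this sum, each coalition's subspace is spanned by its members' subspaces. It is therefore realised by the Gaussian signals $\sigma_i=\Pi_{\{i\}}G$ and the label $\langle Y,G\rangle$. Letting $\epsilon\to0$ and then $w\to0$, the protocol's ratio tends to its ratio on the original system. There its output lies in $H_{\le d}$, so this ratio is at most $\operatorname{vis}_d$. ∎

## VII. Related Work

Arieli, Babichenko and Smorodinsky [1] studied forecast aggregation against an adversarial information structure. Chen and Waggoner [2] developed informational substitutes through submodularity.

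The closest work is that of Neyman and Roughgarden [3], who introduced projective substitutes and the approximation ratio used here. With a known prior, they proved a guarantee of $(3\sqrt3/2-o(1))/n$ and found the optimal ratio $(7\sqrt7-17)/2$ for two experts. By comparing independent with identical signals, they showed that a constant extremisation factor cannot beat $4n/(n+1)^2$. They also used Shamir's secret sharing [8] against weak substitutes. Their results concern a single round of individual forecasts. We show that secret sharing is also compatible with projective substitutes, and obtain bounds for unrestricted belief queries and every coalition size. Theorem IV.1 implies that their two-expert ratio remains optimal with additional queries.

Predictions of other people's reports were used for aggregation by Prelec, Seung and McCoy [9] and by Palley and Soll [10]. The first half of Example 1 is in the spirit of the latter. Frongillo et al. [4] gave a general framework for such queries and analysed it in a partial information model, a type of model studied by Satopää, Pemantle and Ungar [11]. Our results show that their positive results do not extend to weak or projective substitutes.

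Conversations in which agents exchange expectations lead quickly to approximate agreement [12]. Frongillo, Neyman and Waggoner [13] proved that agreement between two agents implies accuracy under a different condition, rectangle substitutes. Such conversations are belief protocols of width one, so projective substitutes cannot replace that condition.

## VIII. Conclusions

We determined the worst-case power of belief queries for aggregating substitutable signals. Under projective substitutes, queries to individual experts achieve exactly the ratio of an extremised average. Pooling up to $d$ signals gives ratio $(4-o(1))d/n$ for $d=o(n)$, and relative error $\Theta(1-d/n)$ throughout. We did not find $\mathcal R(n,d)$ in closed form: our bounds on $4/\mathcal R(n,d)$ differ by an additive $\ln(n/d)+O(1)$, and the constant $c_0$ is not optimised. Other open questions are the extension to logarithmic loss, and whether additional queries give any worst-case improvement when $d\ge2$.

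## Appendix A. Proof for Lemma V-C.1

Work in the span of orthogonal vectors $U,e_1,\dots,e_n$ with $\|U\|^2=1/\kappa$ and $\|e_j\|=1$. Put $X_j=e_j+U$ and $Y=\kappa U+\sum_je_j$. Define $H_A=K_P^\perp$, where
$$K_P=\begin{cases}\operatorname{span}\{X_j:j\in P\},&p<\kappa,\\ \operatorname{span}(\{U\}\cup\{e_j:j\in P\}),&p\ge\kappa.\end{cases}$$
The spaces $K_P$ increase with $P$, from $\{0\}$ to the whole space, so this is a system. For $|A|\le d$ we have $H_A=\operatorname{span}\{e_i:i\in A\}$. Therefore $\operatorname{dist}^2(Y,H_{\le d})=\|\kappa U\|^2=\kappa$, and $\|Y\|^2=n+\kappa$.

Put $\lambda_q=\max\{1,2\kappa/(\kappa+q)\}$. Subtracting from $Y$ its projection onto $K_Q$, computed as in (4), gives
$$Y_B=\sum_{j\in B}e_j+(\lambda_q-1)\Big(\kappa U-\sum_{j\in Q}e_j\Big).$$
The gap $D(A,B)$ is the squared norm of the projection of $Y_B$ onto $K_P$.

If $p<\kappa$, we use $\langle Y_B,X_j\rangle=\lambda_q\mathbf 1_{j\in B}$ and the inverse Gram matrix $I-\mathbf 1\mathbf 1^\top/(\kappa+p)$ of $(X_j)_{j\in P}$. If $p\ge\kappa$, we read off orthogonal coordinates. This yields
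$$D(\ell)=\begin{cases}\lambda_q^2\left(b-\dfrac{b^2}{\kappa+p}\right),&p<\kappa,\\[2mm] b+(\lambda_q-1)^2(\kappa+m),&p\ge\kappa.\end{cases}$$

Increasing $\ell$ by one increases $q$ by one and leaves $p$ fixed. If $q\ge\kappa$, the gap does not change. Otherwise $1\le\lambda_{q+1}\le\lambda_q\le2$ and $\lambda_q-\lambda_{q+1}\le2/\kappa$, and there are two cases.

*Case 1: $p<\kappa$.* The gap decreases by at most $8b/\kappa$, and $b\le p<\kappa$.

*Case 2: $p\ge\kappa$.* Since $\lambda_q-1=(\kappa-q)/(\kappa+q)$ and $m\le q$, the gap decreases by at most
$$2(\lambda_q-1)\cdot\frac2\kappa\cdot(\kappa+m)\le\frac{4(\kappa-q)}\kappa.$$
Moreover, $\kappa-q\le\min(p-m,\kappa)=\min(b,\kappa)$.

In both cases the decrease is at most $8\chi(\ell)$. ∎

## Appendix B. Proof for Lemma V-C.2

Let $\delta\in(0,1/10]$ be a small absolute constant, to be fixed in Step 5. If $b=0$, both $D$ and $\chi$ vanish, so we assume $b\ge1$ when estimating gaps.

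**Step 1: A system at scale $\theta>0$.** Put $s_0=\delta\theta$ and $s_j=1$ for $j\in N$. Take mutually orthogonal vectors $U_j$, $w_{jk}$ and $\eta_k$, for $j\in N\cup\{0\}$ and $k\in N$, with
$$\|U_j\|^2=\frac{s_j}\theta,\qquad\|w_{jk}\|^2=s_j,\qquad\|\eta_k\|^2=\frac{1-\delta}{\delta\theta}.$$
For $k\in N$ let $e_k=U_k+\eta_k$, so that $\|e_k\|^2=1/(\delta\theta)$. For $P\subseteq N$, define the row, column and total sums
$$R_j(P)=\sum_{k\in P}w_{jk}-\theta U_j,\qquad C_k(P)=\sum_{j\in P\cup\{0\}}w_{jk},\qquad S(P)=\sum_{j\in P\cup\{0\}}R_j(P).$$
With $\pi(t)=(\delta\theta+t)(\theta+t)$, orthogonality gives
$$\langle S(P),S(P')\rangle=\pi(|P\cap P'|),\qquad\langle U_j,S(P)\rangle=-s_j\quad(j\in P\cup\{0\}).\tag{6}$$

For $P=N\setminus A$, let $V_A$ be the span of
$$S(P);\qquad C_i(P),\ R_i(P),\ e_i\quad(i\in A);\qquad w_{ik}\quad(i,k\in A).$$
These spaces increase with $A$. Indeed, for $j\in P$ and $P'=P\setminus\{j\}$,
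$$S(P)=S(P')+C_j(P')+R_j(P')+w_{jj},$$
$$C_i(P)=C_i(P')+w_{ji},\qquad R_i(P)=R_i(P')+w_{ij}.$$

Define
$$E_P=U_0+\sum_{j\in P}e_j+\frac{S(P)}{\theta+|P|},\qquad Y=E_N.$$
By (6), $E_P\perp S(P)$. The other generators of $V_A$ share no basis vector with $E_P$, so $E_P\perp V_A$. Also $Y-E_P\in V_A$, because $S(N)\in V_\emptyset\subseteq V_A$. Hence the projection of $Y$ onto $V_A$ is $Y-E_P$.

All of these projections are orthogonal to $V_\emptyset$, and $E_\emptyset=0$. Therefore $H_A=V_A\cap V_\emptyset^\perp$ defines a system with
$$Y_A=Y-E_P,\qquad D(A,B)=\operatorname{dist}^2(Y_B,V_A).$$
Its target satisfies
$$\|Y\|^2=\delta+\frac n{\delta\theta}-\frac{\delta\theta+n}{\theta+n}\le\frac n{\delta\theta}.\tag{7}$$

**Step 2: Its prediction gaps.** Put $I=P\cap Q$, $J=B\setminus A$, $L=A\setminus B$ and $y=1/(\theta+q)$. Expanding $S(Q)$ over $Q=I\cup L$ shows that, modulo $V_A$,
$$Y_B\equiv\Big(\sum_{j\in J}e_j-yS(I)\Big)-y\sum_{i\in L}C_i(I)-y\sum_{i\in L}R_i(I).$$
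The bracket and the individual summands lie in mutually orthogonal coordinate blocks, and $V_A$ splits along the same blocks. Its generators in these blocks are, respectively, $S(P)$, $C_i(P)$, and the pair $e_i,R_i(P)$.

Define
$$r(t)=\frac{t+m}{t+p},\qquad r_1=r(\delta\theta),\qquad r_2=r(\theta),\qquad r_3=r((1-\delta)\theta).$$
By (6), the squared distance of the bracket from $\operatorname{span}\{S(P)\}$ is
$$\frac b{\delta\theta}+y^2\pi(m)-\frac{(b+y\pi(m))^2}{\pi(p)}.$$
The squared distance of $C_i(I)$ from $\operatorname{span}\{C_i(P)\}$ is
$$(\delta\theta+m)-\frac{(\delta\theta+m)^2}{\delta\theta+p}=br_1.$$
The component of $\theta U_i$ orthogonal to $e_i$ has squared norm $(1-\delta)\theta$. The same calculation therefore shows that the squared distance of $R_i(I)$ from $\operatorname{span}\{e_i,R_i(P)\}$ is $br_3$.

Now $\pi(m)/\pi(p)=r_1r_2$ and $\pi(p)-\pi(m)=b(\delta\theta+\theta+p+m)$. The gap is thus
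$$D_\theta(\ell)=\frac b{\delta\theta}-\frac{b^2}{\pi(p)}+br_1r_2\big((\delta\theta+\theta+p+m)y^2-2y\big)+b(r_1+r_3)\ell y^2.$$
We extend this formula to real $\ell\ge0$, with $q=m+\ell$. Differentiating, and using $r_1(\delta\theta+p)=\delta\theta+m$, gives $D_\theta'(\ell)=bF/(\theta+q)^3$, where
$$F=(r_1+r_3)(\theta-q)-2\delta\theta r_2+2\ell r_1r_2+2m(r_1+r_3-r_2).$$

The function $r$ is nonnegative, increasing and concave on $[0,\infty)$. Hence $r_1\le r_2$, $(1-\delta)r_2\le r_3\le r_2$, and $r_1+r_3-r_2\ge r(0)=m/p$. It follows that
$$F\ge r_2\big((1-3\delta)\theta-q\big)+r_1(\theta-q)+2\ell r_1r_2+\frac{2m^2}p.\tag{8}$$
We will also use $r(t)\ge t/(t+b)$.

**Step 3: Mixing the scales.** Take the direct integral of these systems over $\theta\ge2\kappa$, with weight $(\theta/2\kappa)^{-\delta}\,d\theta$. By (7), its target has squared norm at most $n/\delta^2$. Its gap, extended to real $\ell$, has derivative
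$$\Gamma(\ell)=b\int_{2\kappa}^\infty\Big(\frac\theta{2\kappa}\Big)^{-\delta}\frac F{(\theta+q)^3}\,d\theta.$$
Differentiation under the integral is valid because $F=O(\theta)$, uniformly for bounded $\ell$.

**Step 4: Positive slack when $q\le\kappa$.** Here $\theta\ge2q$, so (8) gives $F\ge r_2\theta/5\ge0$. On $[2\kappa,4\kappa]$ the weight is at least $1/2$, and
$$\frac\theta{(\theta+q)^3}\ge\frac1{54\kappa^2},\qquad r_2\ge\frac{2\kappa}{2\kappa+b}.$$
Integrating over this interval alone gives
$$\Gamma(\ell)\ge\frac b{135(2\kappa+b)}\ge\frac{\min(b,\kappa)}{405\,\kappa}.\tag{9}$$

**Step 5: Nonnegative slack when $q>\kappa$.** Substitute $\theta=qu$. Then $\Gamma(\ell)$ has the sign of $\mathbb EF$, where $u$ has density proportional to $u^{-\delta}(1+u)^{-3}$ on $[2\kappa/q,\infty)$.

On all of $(0,\infty)$, this density would have mean $(1-\delta)/(1+\delta)$, by the beta integral. Truncation from below increases the mean, so $\mathbb Eu\ge1-2\delta$. Since $2\kappa/q<2$, there are absolute constants $c_1,C_1>0$, independent of $\delta\le1/10$, such that
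$$\mathbb E\max(1,u)\le C_1,\qquad\Pr(2\le u\le3)\ge c_1,\qquad\Pr(4\le u\le5)\ge c_1.$$
Put $\rho=r(q)\le1$. Monotonicity and concavity give $r_2\le\rho\max(1,u)$, so $\mathbb Er_2\le C_1\rho$.

Both $r_1$ and $r_2$ increase with $u$, so their covariances with $u$ are nonnegative. Consequently,
$$\mathbb E\big[r_2((1-3\delta)u-1)\big]\ge\tfrac12\operatorname{Cov}(r_2,u)-5\delta\,\mathbb Er_2,\qquad\mathbb E[r_1(u-1)]\ge-2\delta\,\mathbb Er_2.$$
By (8),
$$\frac{\mathbb EF}q\ge\Psi-7C_1\delta\rho,\qquad\text{where }\ \Psi=\tfrac12\operatorname{Cov}(r_2,u)+\frac{2\ell}q\,\mathbb E[r_1r_2]+\frac{2m^2}{pq}.\tag{10}$$
All three terms of $\Psi$ are nonnegative. We claim that $\Psi\ge c_2\sqrt\delta\,\rho$, for an absolute constant $c_2>0$ independent of $\delta$. Since $q=m+\ell$, the following cases are exhaustive.

*Case 1: $b\ge\sqrt\delta\,q$.* With $u'$ an independent copy of $u$,
$$\operatorname{Cov}(r_2,u)=\tfrac12\mathbb E\big[(r(qu)-r(qu'))(u-u')\big]\ge c_1^2\big(r(4q)-r(3q)\big).$$
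As $m\le q$, we have $\rho\le2q/(q+p)$ and $q+p\le2q+b$. Therefore
$$r(4q)-r(3q)=\frac{bq}{(4q+p)(3q+p)}\ge\frac\rho{24}\cdot\frac b{2q+b}\ge\frac{\sqrt\delta\,\rho}{72}.$$

*Case 2: $b<\sqrt\delta\,q$ and $\ell\ge q/2$.* For $u\ge2$, we have $r_2\ge2/3$ and $r_1\ge2\delta/(2\delta+\sqrt\delta)\ge2\sqrt\delta/3$. The second term of $\Psi$ is thus at least $4c_1\sqrt\delta/9$.

*Case 3: $b<\sqrt\delta\,q$ and $m\ge q/2$.* Here $p\le2q$, so the third term of $\Psi$ is at least $1/4$.

This proves the claim. Fix $\delta=\min\{1/10,(c_2/(7C_1))^2\}$. Then (10) gives $\Gamma(\ell)\ge0$ whenever $q>\kappa$.

**Step 6: Conclusion.** For integer $\ell$, the increment of the gap is $\int_\ell^{\ell+1}\Gamma$. Steps 4 and 5 show that it is always nonnegative. If $m+\ell<\kappa$, then (9) applies on the whole interval. The increment is therefore at least $\chi(\ell)/405$ in every case. Multiplying the target by $\sqrt{405}$ proves the lemma with $C_0=405/\delta^2$. ∎
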